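# A Short Proof of Total Variation Continuity of the Value in Information Structures for Bounded Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hogeboom-Burr and Yüksel proved that the equilibrium value of a zero-sum game is continuous under total variation convergence of information structures, but not in general under setwise or weak convergence. They assume compact action spaces, a bounded measurable cost that is continuous in the actions, and absolutely continuous information. We give a short, self-contained proof that does not need the last assumption. It includes the existence of equilibria in randomized policies, which we derive from the parallelogram identity, with no minimax theorem and no compactness of the policy spaces. The example proving discontinuity also shows that two semicontinuity statements for garbling sequences, in the arXiv version of their paper, fail as stated.

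## 1. Introduction

What the players of a game know about a hidden state is described by the joint law of that state and their measurements. This law is called the information structure. Blackwell [2] ordered such structures for one decision maker, and his ordering was extended to zero-sum games in [16] and [9].

Hogeboom-Burr and Yüksel [10] asked how the value of a game responds to a small change in the information structure. Their main theorem, [10, Theorem 3.1], concerns games with compact action spaces and bounded costs that are continuous in the actions. Its proof imports an equilibrium existence theorem and two counterexamples. Here we prove the whole statement from basic measure theory. References to [10] are to its arXiv version.

## 2. Preliminaries, Literature Review and Statement of Main Results

### 2.1. Model and assumptions

The state space $\mathbb X$, the measurement spaces $\mathbb Y^1,\mathbb Y^2$ and the action spaces $\mathbb U^1,\mathbb U^2$ are nonempty Borel subsets of Polish spaces. An *information structure* is a probability measure $\mu$ on $\mathbb X\times\mathbb Y^1\times\mathbb Y^2$. Its marginal $\zeta$ on $\mathbb X$ is the *prior*.

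A *policy* of Player $i$ is a stochastic kernel from $\mathbb Y^i$ to $\mathbb U^i$. These form a convex set $\Gamma^i$. Given a cost function $c$, Player 1 chooses $\sigma\in\Gamma^1$ to minimize, and Player 2 chooses $\tau\in\Gamma^2$ to maximize,

$$
J(\mu,\sigma,\tau)=\int c(x,u^1,u^2)\,\sigma(du^1|y^1)\,\tau(du^2|y^2)\,\mu(dx,dy^1,dy^2).
$$

This expression is affine in each policy. The lower and upper values are

$$
\underline J(\mu)=\sup_\tau\inf_\sigma J(\mu,\sigma,\tau)\ \le\ \overline J(\mu)=\inf_\sigma\sup_\tau J(\mu,\sigma,\tau).
$$

**Definition 2.1.** A pair $(\sigma^*,\tau^*)$ is an *equilibrium* under $\mu$ if

$$
\inf_\sigma J(\mu,\sigma,\tau^*)=J(\mu,\sigma^*,\tau^*)=\sup_\tau J(\mu,\sigma^*,\tau).
$$

This number is the *value* $J^*(\mu)$. It equals both $\underline J(\mu)$ and $\overline J(\mu)$.

Policies are written as deterministic maps in [10], but the existence theorem invoked there concerns randomized policies. Matching pennies shows that randomization is necessary for existence. Remark 3.1 covers the deterministic reading.

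**Assumptions.** We keep the labels of [10].

- *A1*: $c$ is bounded and measurable.
- *A2*: $c$ is bounded and continuous.
- *A3*: $\mu\ll\zeta\otimes\bar Q^1\otimes\bar Q^2$ for some probability measures $\bar Q^i$ on $\mathbb Y^i$.
- *A4*: Each $\mathbb U^i$ is compact.
- *A5*: A1 and A4 hold, and $c(x,\cdot,\cdot)$ is continuous for each $x$.
- *A6*: Given $x$, the measurements are independent with fixed laws $Q^i(\cdot|x)$, which depend continuously on $x$ in total variation.
- *A7*: Each $\mathbb U^i$ is a convex subset of a Euclidean space.

### 2.2. Convergence of information structures

We use the norm

$$
\|\mu-\nu\|_{TV}=\sup_{\|h\|_\infty\le1}\Big|\int h\,d\mu-\int h\,d\nu\Big|,
$$

where $h$ ranges over measurable functions. A sequence $\mu_m$ converges to $\mu$ *setwise* if $\int h\,d\mu_m\to\int h\,d\mu$ for all bounded measurable $h$. It converges *weakly* if this holds for all bounded continuous $h$.

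### 2.3. Literature review

#### 2.3.1. Single decision-maker problems

Yüksel and Linder [18] proved that, for bounded costs, the optimal cost is continuous in the channel under total variation. They used square waves to show that setwise convergence is not enough [18, Section 3.2.1]. Our example is a symmetric variant of theirs. Varying priors are treated in [12].

#### 2.3.2. Zero-sum games

The Lipschitz estimate for the value is known. See Einy, Haimanko and Tumendemberel [5], and Gensbittel, Pęski and Renault [8, Section 2], who record it as an easy observation for countable structures. The proofs in [10] and its sequel [11] obtain it by exchanging equilibrium policies between two structures. We use the standard fact that infima and suprema preserve uniform bounds, and claim no novelty for that step.

The substantial part of the theorem is that $J^*$ is defined at all, along the sequence and at its limit. Existence results go back to Mamer and Schilling [14] and Balder [1], and A3 is known to be unnecessary. The shortest argument we know under A5 is that of [9, Theorems 3.1 and 3.2], which has four ingredients:

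1. The opponent is integrated out, by a change of measure or by conditioning on the player's own measurement.
2. Policies are identified with joint measures having a fixed marginal, and these form a weakly compact set.
3. Schäl's theorem on the $w$-$s$ topology [17] gives separate continuity of the expected cost.
4. Fan's minimax theorem [7] gives the equilibrium.

#### 2.3.3. Minimax arguments

Our replacement for these four ingredients draws on familiar ideas. Adding a squared norm to a saddle function is classical [6, Chapter VI]. The use of the parallelogram identity to make near-minimizers converge comes from the Hilbert space projection theorem. Obtaining a Cauchy sequence for one player from a nearly optimal sequence for the other parallels Kemperman's construction of the optimal output law of a channel [13].

Two other routes are related. Žitković [19, Theorem 4.9] proves a minimax theorem in which compactness is replaced by convex compactness. Nikaidô [15] and Calder [3] give elementary minimax proofs by minimizing an auxiliary functional over compact strategy sets. We have not found the argument of Section 3 in the literature.

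### 2.4. Contributions of the paper

(i) We prove both parts of [10, Theorem 3.1], with A3 removed. The simplification is in the existence of equilibria under A5, where one application of the parallelogram identity replaces the four ingredients above. Besides basic integration theory, the proof uses only Bessel's inequality and two facts about a compact metric space $\mathbb U$. The space $C(\mathbb U)$ is separable, and every positive linear functional on it that sends $1$ to $1$ is integration against a probability measure (the Riesz representation theorem).

(ii) We show that [10, Theorems 3.4 and 3.5] fail as stated. Their conclusions do hold if the garbling relation compares each term with the limit.

(iii) We note that the same uniform estimate gives continuity in the prior under A2, A4 and A6, and total variation continuity of the infimal cost of a team under A1.

## 3. Zero-Sum Games

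**Theorem 3.1.**

(i) *Under A5, every information structure admits an equilibrium in randomized policies, and for all $\mu,\nu$,*

$$
|J^*(\mu)-J^*(\nu)|\le\|c\|_\infty\,\|\mu-\nu\|_{TV}.
$$

*In particular, $J^*$ is continuous under total variation. Under A1 alone, the inequality holds whenever $\mu$ and $\nu$ admit equilibria.*

(ii) *There are a game satisfying A2, A4 and A7, and information structures $\mu_m,\mu$ satisfying A3 and sharing a prior, such that $\mu_m\to\mu$ setwise and weakly but $J^*(\mu_m)\not\to J^*(\mu)$.*

*Proof.* (i) **Step 1: the inequality.** For fixed policies, $J(\mu,\sigma,\tau)$ is the $\mu$-integral of a function that is bounded by $\|c\|_\infty$ and does not depend on $\mu$. Infima and suprema preserve uniform bounds, so

$$
|\underline J(\mu)-\underline J(\nu)|\le\sup_{\sigma,\tau}|J(\mu,\sigma,\tau)-J(\nu,\sigma,\tau)|\le\|c\|_\infty\|\mu-\nu\|_{TV}.\tag{3.1}
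$$

It remains to construct an equilibrium under A5. Fix $\mu$ and drop it from the notation. After a positive affine change we may assume $0\le c\le1$. Put $v=\underline J$. It suffices to find $\sigma^*\in\Gamma^1$ with

$$
J(\sigma^*,\tau)\le v\quad\text{for all }\tau\in\Gamma^2.\tag{3.2}
$$

Indeed, the same statement for $1-c$, with the players exchanged, gives $\tau^*$ with $J(\sigma,\tau^*)\ge\overline J\ge v$ for all $\sigma$. Then $(\sigma^*,\tau^*)$ is an equilibrium.

**Step 2: good replies that are close to one another.** Let $(\phi_k)_{k\ge1}$ be dense in the unit ball of $C(\mathbb U^1)$. For a policy $\sigma$, or a difference of policies, write $\sigma\phi(y)=\int\phi(u)\,\sigma(du|y)$ and

$$
\|\sigma\|^2=\sum_{k\ge1}2^{-k}\,E^\mu\big[(\sigma\phi_k(y^1))^2\big].
$$

This is a quadratic form, and it lies in $[0,1]$ on $\Gamma^1$.

Let $\mathcal A$ be the set of affine functions $t\,(J(\cdot,\tau)-v)$ on $\Gamma^1$, where $t\ge0$ and $\tau\in\Gamma^2$. It is a convex cone, because $\Gamma^2$ is convex and $J$ is affine in $\tau$. By the definition of $v$, each $a\in\mathcal A$ has $\inf a\le0$. Since also $0\in\mathcal A$,

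$$
r:=\sup_{a\in\mathcal A}\ \inf_{\sigma\in\Gamma^1}\big(\|\sigma\|^2+a(\sigma)\big)\in[0,1].
$$

For $m\ge1$, put $\epsilon_m=4^{-m}$ and choose $a_m\in\mathcal A$ such that

$$
f_m(\sigma):=\|\sigma\|^2+a_m(\sigma)-r\ \ge\ -\epsilon_m^2\quad\text{for all }\sigma\in\Gamma^1.
$$

Let $\tau\in\Gamma^2$. The function $\frac12\big[a_m+a_{m+1}+\epsilon_m(J(\cdot,\tau)-v)\big]$ belongs to $\mathcal A$. So, by the definition of $r$, some policy $\sigma_m^\tau$ satisfies

$$
f_m(\sigma_m^\tau)+f_{m+1}(\sigma_m^\tau)+\epsilon_m\big(J(\sigma_m^\tau,\tau)-v\big)\le\epsilon_m^2.
$$

The three terms on the left are at least $-\epsilon_m^2$, $-\epsilon_m^2$ and $-\epsilon_m$, respectively. Therefore

$$
J(\sigma_m^\tau,\tau)\le v+3\epsilon_m,\qquad f_m(\sigma_m^\tau)\le2\epsilon_m,\qquad f_{m+1}(\sigma_m^\tau)\le2\epsilon_m.\tag{3.3}
$$

Since $a_{m+1}$ is affine, the parallelogram identity reads

$$
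\tfrac12\|\sigma-\rho\|^2=f_{m+1}(\sigma)+f_{m+1}(\rho)-2f_{m+1}\big(\tfrac{\sigma+\rho}2\big),\qquad\sigma,\rho\in\Gamma^1.
$$

Fix one policy $\tau_0\in\Gamma^2$, and take $\sigma=\sigma_m^\tau$ and $\rho=\sigma_{m+1}^{\tau_0}$. By (3.3) and the lower bound on $f_{m+1}$, the right side is at most $4\epsilon_m+2\epsilon_m^2\le\frac92\epsilon_m$. Thus

$$
\|\sigma_m^\tau-\sigma_{m+1}^{\tau_0}\|\le3\cdot2^{-m}\quad\text{for all }\tau\text{ and }m.\tag{3.4}
$$

**Step 3: their common limit.** By the Cauchy–Schwarz inequality, $E^\mu|(\sigma-\rho)\phi_k(y^1)|\le2^{k/2}\|\sigma-\rho\|$. Summing (3.4) over $m$ shows that, for each $\tau$, almost surely

$$
\sum_{m}\big|\sigma_m^\tau\phi_k(y^1)-\sigma_{m+1}^{\tau_0}\phi_k(y^1)\big|<\infty\quad\text{for all }k.\tag{3.5}
$$

First take $\tau=\tau_0$. For $y^1$ outside a Borel null set, $\sigma_m^{\tau_0}\phi(y^1)$ converges for every $\phi=\phi_k$, and hence, by density, for every $\phi\in C(\mathbb U^1)$. By the Riesz theorem, the limit is integration against a probability measure $\sigma^*(\cdot|y^1)$. On the null set, let $\sigma^*$ be a fixed point mass. Then $\sigma^*\phi$ is measurable for every continuous $\phi$, so $\sigma^*$ is a stochastic kernel by the monotone class theorem.

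Now let $\tau$ be arbitrary. By (3.5), $\sigma_m^\tau(\cdot|y^1)$ converges weakly to the same limit $\sigma^*(\cdot|y^1)$, outside a null set that may depend on $\tau$. For each $(x,y^2)$, the function $u^1\mapsto\int c(x,u^1,u^2)\,\tau(du^2|y^2)$ is bounded and continuous. Bounded convergence and (3.3) give

$$
J(\sigma^*,\tau)=\lim_{m\to\infty}J(\sigma_m^\tau,\tau)\le v.
$$

This is (3.2), and (i) is proved.

(ii) Take

$$
\mathbb X=\{-1,1\},\quad\mathbb Y^1=[0,1],\quad\mathbb U^1=[-1,1],\quad\mathbb Y^2=\mathbb U^2=\{0\},\quad c=xu^1.
$$

Under $\mu$, let $x$ and $y^1$ be independent and uniform. For $m\ge1$, let $w_m(y)=(-1)^{\lfloor2^my\rfloor}$ and

$$
d\mu_m=\big(1+x\,w_m(y^1)\big)\,d\mu.
$$

All these structures have the uniform prior and satisfy A3. The functions $x\,w_m(y^1)$ are orthonormal in $L^2(\mu)$. By Bessel's inequality, $\mu_m\to\mu$ setwise, and hence weakly.

Under $\mu$, every policy has expected cost $0$. Under $\mu_m$, we have $x=w_m(y^1)$ almost surely, so the action $u^1=-w_m(y^1)$ attains the least possible cost $-1$. Hence $J^*(\mu_m)=-1$ for all $m$, while $J^*(\mu)=0$. $\square$

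**Remark 3.1.** Inequality (3.1) holds for any fixed nonempty classes of policies, and the optimal policies in (ii) are deterministic. So the inequality and the counterexample remain valid for deterministic equilibria, whenever these exist. In the example $\|\mu_m-\mu\|_{TV}=\|c\|_\infty=1$, so the constant in (i) is sharp.

We next apply the example to garbling sequences. Write $\kappa^1\mu$ for the structure obtained by passing $y^1$ through a stochastic kernel $\kappa^1$ on $\mathbb Y^1$. Write $\mu\kappa^2$ for the same operation on $y^2$.

**Definition 3.2** ([10, Definitions 3.2 and 3.3]). A sequence $(\mu_m)$ with a fixed prior is *maximizer-garbling* if, for each $m$, some kernels satisfy $\mu_{m+1}\kappa_m^2=\kappa_m^1\mu_m$. It is *minimizer-garbling* if, for each $m$, some kernels satisfy $\kappa_m^1\mu_{m+1}=\mu_m\kappa_m^2$.

Theorems 3.4 and 3.5 of [10] assert that $\liminf J^*(\mu_m)\ge J^*(\mu)$ for maximizer-garbling sequences converging to $\mu$, and that $\limsup J^*(\mu_m)\le J^*(\mu)$ for minimizer-garbling ones. The first theorem assumes weak convergence with A2, A3, A4 and A7. The second assumes setwise convergence with A1, A3, A4 and A5.

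**Proposition 3.3.**

(i) *Each of these two inequalities can fail under A1–A5 and A7, for a sequence that converges setwise and is both maximizer-garbling and minimizer-garbling.*

(ii) *Under A5, if $\kappa^1\mu=\nu\kappa^2$, then $J^*(\mu)\le J^*(\nu)$. Hence the first inequality holds if there are kernels with $\kappa_m^1\mu=\mu_m\kappa_m^2$ for all $m$. The second holds if there are kernels with $\kappa_m^1\mu_m=\mu\kappa_m^2$ for all $m$.*

*Proof.* (i) In the example above, fix $m$ and $k$. Let $\kappa^1(\cdot|y)$ be uniform on $\{y':w_k(y')=w_m(y)\}$. Then $\kappa^1\mu_m=\mu_k$, so the sequence meets both conditions of Definition 3.2, with $\kappa^2$ the identity. Yet $J^*(\mu_m)=-1<0=J^*(\mu)$.

Now give the measurement and the action to Player 2 instead, with $c=xu^2$. The sequence again meets both conditions, and $J^*(\mu_m)=1>0=J^*(\mu)$.

(ii) Garbling a player's measurement amounts to restricting that player to policies that factor through the kernel. Hence

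$$
\underline J(\mu)\le\underline J(\kappa^1\mu)=\underline J(\nu\kappa^2)\le\underline J(\nu),
$$

and $\underline J=J^*$ by Theorem 3.1. $\square$

Part (ii) is the easy direction of the comparison theorems in [16, 9]. The step that fails in [10] is its inequality (3.4), which moves a limit inside the optimization over policies. In our second example its two sides are $1$ and $0$.

The remaining zero-sum result of [10], which extends a theorem of [12], also follows from (3.1).

**Corollary 3.4.** *Assume A2, A4 and A6. If priors $\zeta_m$ converge weakly to $\zeta$, the induced information structures satisfy $J^*(\mu_m)\to J^*(\mu)$.*

*Proof.* Since $\mathbb X$ is a separable metric space, Skorokhod's representation theorem [4, Theorem 11.7.2] provides random variables $x_m\sim\zeta_m$ and $x\sim\zeta$ with $x_m\to x$ almost surely. For all policies, $|J(\mu_m,\sigma,\tau)-J(\mu,\sigma,\tau)|$ is at most

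$$
E\Big[\max_{u^1,u^2}|c(x_m,u^1,u^2)-c(x,u^1,u^2)|+\|c\|_\infty\sum_i\|Q^i(\cdot|x_m)-Q^i(\cdot|x)\|_{TV}\Big].
$$

By A2, A4 and A6, the integrand is bounded and tends to $0$ almost surely. Apply the first inequality of (3.1). $\square$

## 4. Stochastic Teams

In a team, $n$ players with measurements $y^1,\dots,y^n$ minimize a common expected cost $J(\mu,\gamma^1,\dots,\gamma^n)$. Define $J^*(\mu)$ as its infimum over policies. This is the team value of [10] whenever an optimal policy exists. We neither need nor prove that the infimum is attained.

**Proposition 4.1** (cf. [10, Theorem 4.1]). *Under A1, the team value satisfies $|J^*(\mu)-J^*(\nu)|\le\|c\|_\infty\|\mu-\nu\|_{TV}$.*

*Proof.* As in (3.1), the bound holds for each fixed choice of policies and is preserved by taking the infimum. $\square$

## 5. Conclusion

For a bounded measurable cost, total variation continuity reduces to a uniform bound on expected costs. Under A5, the equilibria that define the zero-sum value come from a single Cauchy estimate: good replies to all of the opponent's policies can be chosen to converge to one policy, which is then optimal. Setwise and weak convergence give neither upper nor lower semicontinuity of the zero-sum value in general, even when all terms of the sequence are garblings of one another.
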